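# EMPIRICAL BAYESIAN CLASSIFICATION WITHOUT LABELS FOR TWO CLASSES WITH KNOWN SYMMETRIES

Claude

*Autonomous unpublished manuscript*

UDC 519.21

ABSTRACT. An object belongs to one of two classes, and the learning sample of size $n$ carries no labels. The distribution of each class is unknown but is invariant under a known symmetrization, such as averaging over a compact group. We prove that the minimax excess error probability in a family of classifiers of Vapnik–Chervonenkis dimension $V\le n$ is at most an absolute constant times the minimax error of estimating the mixing proportion from $n/V$ observations. This bound cannot be improved in general. For two compact groups of isometries of a proper metric space, universally consistent classification is possible exactly when the closed group they generate is noncompact. Distribution-free rates for all families of finite dimension exist exactly when this group is nonamenable. For Euclidean isometry groups without a common fixed point, we obtain explicit rates under a moment condition, and also under smoothness, margin, and tail conditions.

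## 1. SETTING OF THE PROBLEM

An object $O$ comes either from a main population, $\operatorname{ind}(O)=1$, or from an admixture, $\operatorname{ind}(O)=0$. We have to guess $\operatorname{ind}(O)$ from a characteristic $\xi=\xi(O)$ with values in a locally compact separable metric space $X$. Put

$$\mu_j(A)=\mathbf P\{\xi\in A,\ \operatorname{ind}(O)=j\},\qquad \Psi=\mu_0+\mu_1,\qquad p=\mu_1(X)\in[0,1].$$

The learning sample $\xi_1,\dots,\xi_n$ consists of independent observations with distribution $\Psi$. Their classes are not recorded.

We write $\mu(f)=\int f\,d\mu$. For a kernel $K$, we write $Kf(x)=\int f(y)K(x,dy)$ and $(\mu K)(f)=\mu(Kf)$. The space of bounded continuous functions on $X$ is $C_b$. A classifier is a Borel function $g\colon X\to\{0,1\}$, and its error probability is

$$L(g)=\mu_0(g)+\mu_1(1-g)=\Psi(g)+\mu_1(1-2g).\tag{1}$$

The Bayesian classifier $g^B$ minimizes (1) over all classifiers.

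Sugakova [1] studied the model of [2], in which $X=\mathbf R$, the admixture has a known density $f_0$, and the main component is symmetric about a point $a$. She estimated $a$, $p$, and the mixture density $\psi$. For twice differentiable densities with finitely many simple crossings, her classifier has excess error of order $n^{-4/5}$.

Two features of that work are our starting point. First, $g^B=I\{\psi>2(1-p)f_0\}$, so the missing labels matter only through the concentration $p$. Second, $p$ is estimated by the sample mean of

$$\ell(x)=\frac{x-m_0}{a-m_0},\qquad m_0=\int xf_0(x)\,dx,\tag{2}$$

with $a$ replaced by its estimator. This function has expectation $j$ in class $j$, whatever the unknown density is.

If the admixture is unknown too, there is no such formula for $g^B$. We show that classification nevertheless reduces to estimating $p$, provided each class has a known symmetry in the following sense.

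A Markov kernel $K$ on $X$ is a *symmetrization* if it maps $C_b$ into $C_b$ and, for every $x$,

$$K(y,\cdot)=K(x,\cdot)\quad\text{for }K(x,\cdot)\text{-almost all }y.$$

The main example is $Kf(x)=\int_\Gamma f(\gamma x)\,d\gamma$, where a compact group $\Gamma$ acts continuously on $X$. Then $\mu K=\mu$ means that $\mu$ is $\Gamma$-invariant. This covers central, spherical, elliptical, and sign symmetry, as well as exchangeability. Another example is $K(x,\cdot)=F_0$, which describes a class with known distribution $F_0$.

Fix two symmetrizations $K_0$ and $K_1$. Our model is

$$\mathcal M=\{\mu=(\mu_0,\mu_1)\colon\ \mu_0K_0=\mu_0,\ \ \mu_1K_1=\mu_1,\ \ \Psi(X)=1\}.$$

The model of [1] with a given $a$ is a special case. We do not estimate the symmetries themselves, but Theorems 3.1 and 3.5 bound the effect of misspecifying them.

The papers [3, 4] treat mixtures of translates of a single symmetric law. Symmetric components of different shapes are fitted in [5], without a claim of identifiability. An unknown symmetric admixture arises in multiple testing [6]. Without structural assumptions, the error probability cannot be estimated without bias by correcting the loss on one unlabeled sample, while two samples with different known concentrations suffice [7]. One sample suffices for consistent risk estimation, up to a permutation of the classes, if there are three conditionally independent views and the loss decomposes over them [8].

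For a single linear functional in a convex model, the minimax rate is known to be given by a modulus of continuity [9–11]. Lemmas 4.2–4.4 adapt that duality method. Our main new step converts one linear estimator of $p$ into an estimator of the whole measure $\mu_1$. It treats the estimating function as a flow; the connection between bounded flows and nonamenability goes back to [12].

We use three known results. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

**Lemma 1.1** ([13, Theorems 2.6.4 and 2.14.1]). *Let $G$ be a countable family of $\{0,1\}$-valued measurable functions of Vapnik–Chervonenkis dimension at most $V$, where $V\ge1$. Let $(w_i,Z_i)$ be independent and identically distributed, with $w_i$ real. Then*

$$\mathbf E\sup_{g\in G}\Big|\frac1n\sum_{i=1}^nw_ig(Z_i)-\mathbf Ew_1g(Z_1)\Big|\le C\sqrt{V\,\mathbf Ew_1^2/n}.$$

The cited theorems apply because the functions $wg(z)$ have envelope $|w|$, and their uniform entropy relative to this envelope is at most that of $G$.

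**Lemma 1.2** ([14]). *Let $S$ be a compact convex subset of a Hausdorff topological vector space, and let $U$ be a convex set. If $f\colon S\times U\to\mathbf R$ is continuous and concave in the first argument and convex in the second, then $\inf_U\max_Sf=\max_S\inf_Uf$.*

Put $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that

$$H^2(P,P')\le\int\frac{(dP-dP')^2}{dP+dP'}\le2H^2(P,P').\tag{3}$$

**Lemma 1.3** (Assouad; see [15, Theorem 2.12]). *Let the distributions $\Psi^\tau$, $\tau\in\{0,1\}^V$, satisfy $H^2(\Psi^\tau,\Psi^{\tau'})\le1/(2n)$ whenever $\tau$ and $\tau'$ differ in one coordinate. Then, for every estimator of $\tau$ based on $n$ observations, there is a $\tau$ under which the expected number of wrong coordinates is at least $V/7$.*

## 2. CONSTRUCTION OF THE CLASSIFIER

Let $\ell$ be a Borel function such that $K_0|\ell|$ and $K_1|\ell|$ are finite everywhere. It plays the role of (2). Its *defects* are the functions

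$$b_0=(K_0\ell)^+,\qquad b_1=(1-K_1\ell)^+.$$

They vanish if $K_0\ell\le0$ and $K_1\ell\ge1$. Put

$$A=\max(K_1\ell^+,\,1+K_1\ell^-),\qquad B=\max(K_0\ell^+,\,K_0\ell^-).$$

For a bounded Borel function $g\ge0$, start from $\varphi_0=\chi_0=0$ and define

$$\varphi_{k+1}=\frac{K_1g+K_1(\ell^-\chi_k)}{A},\qquad \chi_{k+1}=\frac{K_0(\ell^+\varphi_{k+1})}{B},\tag{4}$$

where $0/0=0$. By induction, both sequences are nondecreasing and bounded by $\sup g$. Denote their limits by $\varphi$ and $\chi$, and put

$$Tg=\varphi\,I\{\ell>0\}+\chi\,I\{\ell<0\},\qquad Qg=\ell\cdot Tg=\ell^+\varphi-\ell^-\chi.\tag{5}$$

The maps $g\mapsto\varphi_k$ and $g\mapsto\chi_k$ are given by increasing sequences of sub-Markov kernels. Hence $T$ is a sub-Markov kernel, and $Q$ extends linearly to all bounded Borel functions.

To interpret (4), regard the orbits of the two symmetries as vertices. Each point $x$ is an edge that carries the flow $\ell(x)$ from its $K_1$-orbit to its $K_0$-orbit. If $K_j\ell=j$, every $K_1$-orbit is a unit source and every $K_0$-orbit conserves the flow. The kernel $T$ traces the flow through $x$ back to its source.

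We estimate $\mu_1(g)$ by the sample mean of $Qg$. Substitution in (1) gives

$$\hat L(g)=\frac1n\sum_{i=1}^n\big(g+Q(1-2g)\big)(\xi_i).\tag{6}$$

For an enumerated countable family $G$ of classifiers, the empirical Bayesian classifier $\hat g$ is the first element of $G$ such that

$$\hat L(\hat g)\le\inf_{g\in G}\hat L(g)+1/n.\tag{7}$$

For $X=\mathbf R^d$ we also use a kernel classifier. Fix $\beta>0$. Let $\Phi$ be a bounded Borel function with compact support and $\int\Phi=1$, orthogonal to all monomials of positive degree less than $\beta$. Put $h=n^{-1/(2\beta+d)}$ and $\Phi_t(x)=h^{-d}\Phi((x-t)/h)$, and let

$$\hat\Delta(t)=\frac1n\sum_{i=1}^n(2Q\Phi_t-\Phi_t)(\xi_i),\qquad \tilde g(t)=I\{\hat\Delta(t)>0\}.\tag{8}$$

## 3. MAIN RESULTS

We begin with two assumptions.

- (i) Assumption on the classifiers: $G$ is countable and has Vapnik–Chervonenkis dimension at most $V$, where $V\ge1$.
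- (ii) Assumption on the tails: $W\ge0$ is a continuous function, and there are probability measures $F_j^*=F_j^*K_j$ with $F_j^*(W)\le1/2$, $j=0,1$.

The first theorem does not require the symmetries to hold exactly.

**Theorem 3.1.** *Let condition (i) hold. Let $\mu$ be an arbitrary distribution of $(\xi,\operatorname{ind})$, and put $\theta_j=\mu_j-\mu_jK_j$. Then both $\mathbf E\sup_G|\hat L-L|$ and $\mathbf EL(\hat g)-\inf_GL$ are at most*

$$C\Big\{\sqrt{\tfrac Vn}\,\big(1+\|\ell\|_{L^2(\Psi)}\big)+\mu_0(b_0)+\mu_1(b_1)+\sum_{j=0}^1\int(1+|\ell|)\,d|\theta_j|\Big\}.$$

*If $\mu\in\mathcal M$, $b_0=b_1=0$, and $\Psi(|\ell|)<\infty$, then $\hat L(g)$ is an unbiased estimator of $L(g)$ for every classifier $g$.*

Put $\mathcal M_W=\{\mu\in\mathcal M\colon\Psi(W)\le1\}$. The choice $W=0$ satisfies (ii) and gives the whole model. We compare the minimax risks

$$\rho(n)=\inf_{\hat p_n}\sup_{\mathcal M_W}\mathbf E|\hat p_n-p|,\qquad \mathcal R_n(G)=\inf_{\hat g_n}\sup_{\mathcal M_W}\Big(\mathbf EL(\hat g_n)-\inf_GL\Big).$$

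Both infima are over procedures based on $n$ unlabeled observations, and $\hat g_n$ takes values in $G$.

**Theorem 3.2.** *Let conditions (i) and (ii) hold, and let $V\le n$. Then*

$$\mathcal R_n(G)\le C\rho(\lfloor n/V\rfloor).\tag{9}$$

*Conversely, $\mathcal R_n(\{0,1\})\ge c\rho(n)$ for the family of the two constant classifiers. More generally, replace $X$ by $X\times\{1,\dots,V\}$, with the symmetrizations and $W$ involving only the first coordinate. This leaves $\rho$ unchanged, and the family $G_V$ of all classifiers that depend only on the second coordinate satisfies*

$$\mathcal R_n(G_V)\ge c\rho(\lfloor n/V\rfloor).\tag{10}$$

The constants do not depend on $X$, $K_0$, $K_1$, or $W$. With labels, $p$ is estimated at the rate $n^{-1/2}$, and the analogue of (9) is the classical bound $C\sqrt{V/n}$.

Next we determine which symmetries can replace labels. Let $\|\cdot\|$ be the total variation norm, and put

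$$\delta=\inf\{\|F_1-F_0\|\colon\ F_j=F_jK_j\text{ are probability measures}\}.$$

**Theorem 3.3.** *Let $W=0$.*

*(a) Classifiers $\hat g_n$ such that $L(\hat g_n)\to L(g^B)$ almost surely for every $\mu\in\mathcal M$ exist if and only if no probability measure is invariant under both $K_0$ and $K_1$.*

*(b) If $\delta>0$, then $\mathcal R_n(G)\le C\delta^{-1}\sqrt{V/n}$ under condition (i). If $\delta=0$, then $\mathcal R_n(G)\ge1/2$ for all $n$ and every $G$ that contains both constant classifiers.*

*(c) Suppose that closed balls in $X$ are compact and that $K_j$ is the average over a compact group $\Gamma_j$ of isometries. Let $\Gamma$ be the closed group of isometries generated by $\Gamma_0$ and $\Gamma_1$. Then the condition in (a) holds if and only if $\Gamma$ is noncompact, and $\delta>0$ if and only if the locally compact group $\Gamma$ is nonamenable.*

Here are three cases in which $\delta>0$.

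- The model of [1] with a given $a$, if $f_0$ is not symmetric about $a$.
- Two elliptical classes on $\mathbf R^d\setminus\{0\}$, centered at the origin, with known nonproportional shape matrices. The direction $\xi/|\xi|$ then has a fixed law in each class, and the two laws differ.
- Two classes in the hyperbolic plane that are rotation invariant about distinct points.

Closed groups of Euclidean isometries are amenable, so uniform rates for them require a restriction on the model. We use the following assumption.

- (iii) Assumption on the symmetries: $X=\mathbf R^d$, each $K_j$ is the average over a compact group $\Gamma_j$ of isometries, and $\Gamma_0$ and $\Gamma_1$ have no common fixed point.

Under (iii), the fixed points of the two groups form disjoint nonempty affine subspaces $E_0$ and $E_1$. Take a closest pair of points $a_j\in E_j$. Choose the origin and the unit of length so that $a_0=0$ and $|a_1|=1$. The function $\ell_*(x)=\langle x,a_1\rangle$ equals $j$ on $E_j$, and the barycenter of every $\Gamma_j$-orbit lies in $E_j$. Therefore

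$$K_0\ell_*=0,\qquad K_1\ell_*=1.\tag{11}$$

**Theorem 3.4.** *Let conditions (i) and (iii) hold, and let $V\le n$. Let $W(x)=(|x|/\sigma)^s$, where $s>0$ and $\sigma\ge2^{1/s}$. Put $r=\min\{1/2,\ s/(s+2)\}$. Then*

$$c_{d,s}\min\{1,\sigma^2/n\}^r\le\rho(n)\le C\min\{1,\sigma^2/n\}^r,\qquad \mathcal R_n(G)\le C\min\{1,\sigma^2V/n\}^r,$$

*where $c_{d,s}>0$ depends only on $d$ and $s$. If $d=1$, so that the classes are symmetric about $0$ and $1$, then for every $V\le n$ some family satisfying (i) has $\mathcal R_n(G)\ge c_{1,s}\min\{1,\sigma^2V/n\}^r$.*

Thus a bound on any moment of positive order gives a polynomial rate. The second moment is the threshold for the rate $\sqrt{V/n}$.

Finally, we consider smooth densities. Put $\lambda(x)=1+|x|$, and let $\|\cdot\|_q$ be the norm of $L^q(\mathbf R^d,dx)$.

- (iv) Assumption on the densities: $\mu_j$ has a density $u_j$, and $\Delta=u_1-u_0$ is Hölder of order $\beta$. That is, for each $t$ there is a polynomial $P_t$ of degree less than $\beta$ such that $|\Delta(x)-P_t(x)|\le c_1|x-t|^\beta$.
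- (v) Margin assumption on a Borel set $D$: for some $\kappa>0$ and all $z>0$, $\int_D|\Delta|\,I\{|\Delta|\le z\}\,dx\le c_2z^\kappa$.
- (vi) $u_0+u_1\le c_3\lambda^{-q}$ for some $q\ge2$ with $q>\kappa$.

**Theorem 3.5.** *Let conditions (iii)–(vi) hold, and construct (8) from $\ell=\ell_*$. Put $\eta=\sum_j\|\lambda(u_j-K_ju_j)\|_2$, so that $\eta=0$ if $\mu\in\mathcal M$. Then the excess error probability on $D$ satisfies*

$$\mathbf E\int_D|\Delta|\,I\{\tilde g\ne g^B\}\,dx\le C'(1+\sqrt n\,\eta)^\kappa\,n^{-\beta\kappa/(2\beta+d)},$$

*where $C'$ depends only on $d$, $\beta$, $\kappa$, $q$, $c_1$, $c_2$, $c_3$, and $\Phi$.*

For $\kappa=1+\alpha$, this is the rate obtained from labeled samples under the margin exponent $\alpha$ in [16].

In particular, let $\mu\in\mathcal M$, $d=1$, $\beta=2$, and $q>2$. Suppose that $\Delta$ has finitely many zeros, all simple and all in $(-R,R)$. Then (v) holds with $D=[-R,R]$ and $\kappa=2$. Extend $\tilde g$ outside $D$ by its values at $\pm R$, as in [1]. By (24) below, these values are wrong with probability $o(n^{-4/5})$. The total expected excess error is therefore $O(n^{-4/5})$, the order found in [1], although the admixture is now known only to be symmetric.

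*Remark 3.1.* The centers need only be known approximately. Under (iii), suppose that $u_j$ is continuously differentiable and that $u_j(\cdot+z_j)$ is $\Gamma_j$-invariant, where $|z_j|\le1$. Then $u_j-K_ju_j=(I-K_j)(u_j-u_j(\cdot+z_j))$. Since $\lambda$ changes by a factor of at most $3$ along an orbit,

$$\|\lambda(u_j-K_ju_j)\|_m\le8|z_j|\,\|\lambda\nabla u_j\|_m,\qquad m=1,2.$$

If these norms are finite, errors $|z_j|=O(n^{-1/2})$ do not change the rates in Theorem 3.1 with $\ell=\ell_*$ or in Theorem 3.5.

*Remark 3.2.* Inequality (9) has no analogue for three classes. Let them be centrally symmetric about three noncollinear points of the plane, with bounded second moments. The concentrations are the barycentric coordinates of $\mathbf E\xi$, so they can be estimated at the rate $n^{-1/2}$.

Now reflect a generic point in the three centers cyclically. After six steps it returns, having traced a hexagon. Each of the two sets of alternate sides splits the uniform law on the vertices into three symmetric classes. The two splittings assign different classes to every vertex, so $\Psi$ does not determine the Bayesian classifier.

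## 4. PROOFS OF THE RESULTS

We start with five auxiliary results. Call a function $f$ *$K$-invariant* if, for every $x$, it equals $f(x)$ almost everywhere with respect to $K(x,\cdot)$. For a symmetrization, every function of the form $Kf$ is invariant; in particular, $K^2=K$. Borel functions and pointwise limits of invariant functions are invariant. An invariant factor can be taken outside $K$.

**Lemma 4.1.** *For every bounded Borel function $g\ge0$,*

$$K_0Qg=b_0\chi,\qquad K_1Qg=K_1g-b_1\varphi.\tag{12}$$

*Proof of Lemma 4.1.* The function $\varphi$ is $K_1$-invariant, and $\chi$ is $K_0$-invariant. Monotone convergence in (4) gives

$$A\varphi=K_1g+K_1(\ell^-\chi),\qquad B\chi=K_0(\ell^+\varphi).$$

The second identity also holds where $B=0$, since $K_0\ell^+=0$ there. Hence

$$K_0Qg=K_0(\ell^+\varphi)-\chi K_0\ell^-=(B-K_0\ell^-)\chi,$$

$$K_1Qg=\varphi K_1\ell^+-K_1(\ell^-\chi)=K_1g-(A-K_1\ell^+)\varphi.$$

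It remains to note that $B-K_0\ell^-=b_0$ and $A-K_1\ell^+=b_1$. $\square$

Let $\overline{\mathcal M}_W$ be defined like $\mathcal M_W$, but with $\Psi(X)\le1$. For $\mu\in\overline{\mathcal M}_W$, $\ell\in C_b$, and $\varepsilon\ge0$, put

$$J_\varepsilon(\ell,\mu)=\varepsilon\|\ell\|_{L^2(\Psi)}+\mu_0(b_0)+\mu_1(b_1).$$

Call a pair of measures $\nu=(\nu_0,\nu_1)$ *$\varepsilon$-admissible* for $\mu$ if

$$0\le\nu_j=\nu_jK_j\le\mu_j,\qquad \Big\|\frac{d(\nu_1-\nu_0)}{d\Psi}\Big\|_{L^2(\Psi)}\le\varepsilon.\tag{13}$$

The Cauchy–Schwarz inequality then gives $\|\nu_1-\nu_0\|\le\varepsilon$.

**Lemma 4.2.** *For $\mu\in\overline{\mathcal M}_W$ and $\varepsilon\ge0$,*

$$\inf_{\ell\in C_b}J_\varepsilon(\ell,\mu)=\max\{\nu_1(X)\colon\ \nu\text{ is }\varepsilon\text{-admissible for }\mu\}.\tag{14}$$

*Proof of Lemma 4.2.* Let $S$ be the set of pairs $(y_0,y_1)\in L^2(\mu_0)\times L^2(\mu_1)$ with $0\le y_j\le1$. It is convex and weakly compact. As $y_j$ varies, $\nu_j=(y_j\mu_j)K_j$ runs over exactly the invariant measures between $0$ and $\mu_j$. We have

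$$J_\varepsilon(\ell,\mu)=\max_S\big\{\varepsilon\|\ell\|_{L^2(\Psi)}+\mu_0(y_0K_0\ell)+\mu_1(y_1(1-K_1\ell))\big\}.$$

The expression in braces equals $\varepsilon\|\ell\|_{L^2(\Psi)}-(\nu_1-\nu_0)(\ell)+\nu_1(X)$. By Lemma 1.2, the infimum over $\ell$ and the maximum over $S$ can be interchanged. Since $C_b$ is dense in $L^2(\Psi)$, the inner infimum is $\nu_1(X)$ if (13) holds and $-\infty$ otherwise. $\square$

Denote by $\omega(\varepsilon)$ the supremum of (14) over $\mu\in\overline{\mathcal M}_W$. The left side of (14) shows that

$$\omega(\varepsilon)\le\omega(t\varepsilon)\le t\,\omega(\varepsilon),\qquad t\ge1.\tag{15}$$

Under (ii), the right side with $\mu=(0,F_1^*)$ and $\nu=\varepsilon\mu$ shows that

$$\varepsilon\le\omega(\varepsilon)\le1,\qquad 0\le\varepsilon\le1.\tag{16}$$

**Lemma 4.3.** *Let condition (ii) hold, let $0<\varepsilon\le1$, and let $Y\subset X$ be compact. There is a function $\ell_Y\in C_b$ such that*

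$$J_\varepsilon(\ell_Y,\mu)\le\omega(\varepsilon)\big(7+3\varepsilon^{-2}\Psi(X\setminus Y)\big)\qquad\text{for all }\mu\in\mathcal M_W.$$

*Proof of Lemma 4.3.* Write $\omega=\omega(\varepsilon)$. Let $\mathcal N$ consist of the elements of $\overline{\mathcal M}_W$ of the form $(\zeta_0K_0,\zeta_1K_1)$, where $\zeta_0$ and $\zeta_1$ are measures on $Y$. The pairs $(\zeta_0,\zeta_1)$ of total mass at most $1$ form a weakly compact set. The kernels act weakly continuously, and $\Psi(W)$ is lower semicontinuous. Thus $\mathcal N$ is weakly compact, and it is convex.

The function $J_\varepsilon$ is convex in $\ell$, and concave and weakly continuous in $\mu$. By Lemma 1.2, some $\ell\in C_b$ satisfies $J_\varepsilon(\ell,\cdot)\le2\omega$ on $\mathcal N$.

Put $M=\omega/\varepsilon^2$, so that $M\ge1$ by (16), and let $\ell_Y=\max(-M,\min(\ell,M))$. For $\mu\in\mathcal N$, this truncation increases the sum of the two defect terms by at most

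$$\sum_j\mu_j(K_j|\ell-\ell_Y|)=\Psi(|\ell-\ell_Y|)\le\Psi(\ell^2)/M\le4\omega.$$

So $J_\varepsilon(\ell_Y,\cdot)\le6\omega$ on $\mathcal N$.

Now take $\mu\in\mathcal M_W$ and put $\mu_j'=(I_Y\mu_j)K_j$. Then $\mu_j'\le\mu_j$, whence $\mu'\in\mathcal N$. The pair $\mu-\mu'$ is nonnegative and has total mass $z=\Psi(X\setminus Y)$. The defects of $\ell_Y$ are at most $2M$, so

$$J_\varepsilon(\ell_Y,\mu)\le6\omega+\varepsilon M\sqrt z+2Mz\le\omega(7+3z/\varepsilon^2).\qquad\square$$

**Lemma 4.4.** *Let condition (ii) hold. Let $\nu$ be $\varepsilon$-admissible for some $\mu\in\overline{\mathcal M}_W$, and put $w=\nu_1(X)$. Then there are $\mu^+,\mu^-\in\mathcal M_W$ with*

$$p^\pm=\tfrac12\pm\tfrac w8,\qquad H^2(\Psi^+,\Psi^-)\le\varepsilon^2/3.$$

*Proof of Lemma 4.4.* Put $e=\nu_0(X)-w$, so that $|e|\le\min(1,\varepsilon)$. Define

$$\mu_1^\pm=\tfrac18(\mu_1\pm\nu_1)+\big(\tfrac12-\tfrac18\mu_1(X)\big)F_1^*,$$

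$$\mu_0^\pm=\tfrac18(\mu_0\mp\nu_0)+\big(\tfrac12-\tfrac18\mu_0(X)\pm\tfrac e8\big)F_0^*.$$

These measures are nonnegative and invariant, with masses $\frac12\pm\frac w8$ and $\frac12\mp\frac w8$. The coefficients of $F_0^*$ and $F_1^*$ sum to at most $1$, so $\Psi^\pm(W)\le\frac14+\frac12$. Moreover,

$$\Psi^+-\Psi^-=\tfrac14(\nu_1-\nu_0)+\tfrac e4F_0^*,\qquad \Psi^++\Psi^-\ge\tfrac14\Psi+\tfrac34F_0^*.$$

Now (3), (13), and the inequality $(x+y)^2/(u+v)\le x^2/u+y^2/v$ give

$$H^2(\Psi^+,\Psi^-)\le\varepsilon^2/4+e^2/12\le\varepsilon^2/3.\qquad\square$$

The last lemma is an inequality of Hardy type. Its proof follows Elliott's argument for the classical inequality [17, Theorem 326].

**Lemma 4.5.** *Let condition (iii) hold, let $\ell=\ell_*$, and let $q\ge2$. Then $\|Qg/\lambda\|_q\le3\|g\|_q$ for every bounded Borel function $g$ with compact support.*

*Proof of Lemma 4.5.* Since $|Qg|\le|\ell|\,T|g|$, we may assume that $g\ge0$. The functions $\varphi_k$ and $\chi_k$ are bounded and, by induction, have compact support. Thus all integrals below are finite. They are taken with respect to Lebesgue measure, which both kernels preserve. By (11), $A=K_1\ell^+$ and $B=K_0\ell^+=K_0\ell^-$.

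Jensen's inequality in the second equation of (4) gives

$$K_0(\ell^-\chi_k^q)=B\chi_k^q\le K_0(\ell^+\varphi_k^q).\tag{17}$$

The first equation and $\chi_{k-1}\le\chi_k$ give $\varphi_kK_1\ell^+\le K_1g+K_1(\ell^-\chi_k)$. Multiply by the $K_1$-invariant function $\varphi_k^{q-1}$ and integrate:

$$\int\ell^+\varphi_k^q\le\int g\varphi_k^{q-1}+\int\ell^-\chi_k\varphi_k^{q-1}.$$

By Young's inequality and the integral of (17), the last term is at most

$$\frac1q\int\ell^+\varphi_k^q+\frac{q-1}q\int\ell^-\varphi_k^q.$$

Therefore $\frac{q-1}q\int\ell\varphi_k^q\le\int g\varphi_k^{q-1}$. But $\int\ell\varphi_k^q=\int\varphi_k^qK_1\ell=\int\varphi_k^q$. Hölder's inequality yields

$$\|\varphi_k\|_q\le\tfrac q{q-1}\|g\|_q\le2\|g\|_q.$$

The weight $\lambda$ is $K_0$-invariant and $|\ell|\le\lambda$. Dividing (17) by $\lambda$ and integrating, we get

$$\int(\ell^-\chi_k/\lambda)^q\le\int\ell^-\chi_k^q/\lambda\le\int\ell^+\varphi_k^q/\lambda\le\int\varphi_k^q.$$

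Also $\int(\ell^+\varphi_k/\lambda)^q\le\int\varphi_k^q$. Letting $k\to\infty$, we obtain $\|Qg/\lambda\|_q\le2^{1+1/q}\|g\|_q\le3\|g\|_q$. $\square$

*Proof of Theorem 3.1.* For the bound, we may assume that its right side is finite. Let $0\le g\le1$. Writing $\mu_j=\mu_jK_j+\theta_j$ and using (12), we obtain

$$\Psi(Qg)-\mu_1(g)=\mu_0(b_0\chi)-\mu_1(b_1\varphi)+\theta_0(Qg)+\theta_1(Qg-g).\tag{18}$$

Since $0\le\varphi,\chi\le1$ and $|Qg|\le|\ell|$, the absolute value of (18) is at most

$$\mu_0(b_0)+\mu_1(b_1)+\sum_j\int(1+|\ell|)\,d|\theta_j|.$$

Applying this to $g$ and to $1$ bounds the bias of (6). If $\mu\in\mathcal M$, identity (18) needs only $\Psi(|\ell|)<\infty$, and it gives the statement about unbiasedness.

For the random part, draw $Z_i$ from $T(\xi_i,\cdot)$, independently for different $i$. Assign any missing mass to an extra point at which all functions vanish. Then $Qg(\xi_i)=\mathbf E[\ell(\xi_i)g(Z_i)\mid\xi_1,\dots,\xi_n]$. By the conditional Jensen inequality and Lemma 1.1,

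$$\mathbf E\sup_{g\in G}\Big|\frac1n\sum_iQg(\xi_i)-\Psi(Qg)\Big|\le C\sqrt{V/n}\,\|\ell\|_{L^2(\Psi)}.$$

The same bound holds for the single function $Q1$. Lemma 1.1 with $w_i=1$ handles the term $g(\xi_i)$ in (6). This proves the bound for $\mathbf E\sup_G|\hat L-L|$. Finally, (7) gives

$$L(\hat g)-\inf_GL\le2\sup_G|\hat L-L|+1/n.\qquad\square$$

*Proof of Theorem 3.2.* Put $\varepsilon=\sqrt{V/n}$ and $m=\lfloor n/2\rfloor$. Fix compact sets $Y_1\subset Y_2\subset\cdots$ with union $X$, and let $\hat Y$ be the first of them that contains $\xi_1,\dots,\xi_m$. A further observation lies outside $\hat Y$ only if it enters the sequence $(Y_k)$ strictly later than all these $m$ observations. By exchangeability,

$$\mathbf E\Psi(X\setminus\hat Y)\le\frac1{m+1}\le2\varepsilon^2.$$

Lemma 4.3 gives $\mathbf EJ_\varepsilon(\ell_{\hat Y},\mu)\le13\omega(\varepsilon)$ for every $\mu\in\mathcal M_W$. Conditionally on $\hat Y$, apply Theorem 3.1 with $\ell=\ell_{\hat Y}$ to the remaining $n-m\ge n/2$ observations. In view of (16),

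$$\mathcal R_n(G)\le C\omega\big(\sqrt{V/n}\big).\tag{19}$$

Since $L(0)=p$, the same argument with $V=1$ and the estimator $\hat L(0)$ gives $\rho(n)\le C\omega(n^{-1/2})$.

For the opposite inequality, take the two hypotheses of Lemma 4.4 with $\varepsilon=n^{-1/2}$. Decide between them by comparing $\hat p_n$ with $1/2$. A wrong decision implies $|\hat p_n-p|\ge w/8$, so Lemma 1.3 gives $\rho(n)\ge w/56$. Taking the supremum over admissible pairs, we obtain

$$c\,\omega(n^{-1/2})\le\rho(n)\le C\omega(n^{-1/2}).\tag{20}$$

By (15), $\omega(\sqrt{V/n})$ and $\omega(\lfloor n/V\rfloor^{-1/2})$ differ by a factor of at most $\sqrt2$. Thus (19) and (20) imply (9).

Consider now $X\times\{1,\dots,V\}$. An estimator may ignore the second coordinate, and the model allows that coordinate to be constant. Hence $\rho$ is unchanged.

Take $\mu^\pm$ from Lemma 4.4 with $\varepsilon=\sqrt{V/n}$. For $\tau\in\{0,1\}^V$, let the second coordinate $v$ be uniform. Given $v$, let the first coordinate and the class have distribution $\mu^+$ if $\tau_v=1$ and $\mu^-$ otherwise. For neighboring values of $\tau$, the squared Hellinger distance is at most $\varepsilon^2/(3V)=1/(3n)$.

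The best classifier in $G_V$ is $g(v)=\tau_v$, and each wrong value adds $w/(4V)$ to the error probability. Lemma 1.3 gives $\mathcal R_n(G_V)\ge w/28$. Taking the supremum and using (15) and (20) proves (10). The case $V=1$ is the statement about constant classifiers. $\square$

*Proof of Theorem 3.3.* Let $F_j=F_jK_j$ be probability measures. Under each of the hypotheses $(F_0,0)$ and $(0,F_1)$, a constant classifier makes no errors. A learned classifier applied to a new object is a test between $F_0$ and $F_1$ based on $n+1$ observations. Its two expected error probabilities therefore sum to at least

$$1-(n+1)\|F_1-F_0\|/2.$$

This proves the second assertion of (b). With $F_0=F_1$, it proves the necessity in (a).

Let $\delta>0$ and let $\nu$ be $\varepsilon$-admissible. Write $\nu_j=w_jF_j$ with invariant probability measures $F_j$. Then

$$w_1\delta\le w_1\|F_1-F_0\|\le\|\nu_1-\nu_0\|+|w_0-w_1|\le2\varepsilon.$$

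So $\omega(\varepsilon)\le2\varepsilon/\delta$, and (19) completes the proof of (b). The case $V>n$ is trivial.

We turn to the sufficiency in (a). Fix $\mu\in\mathcal M$ and apply Lemma 4.2 with $\varepsilon=0$ to the pair $(\Psi K_0/2,\Psi K_1/2)$. An admissible pair has $\nu_0=\nu_1$, so it is zero by assumption. Since $K_jb_j=b_j$, we get

$$\inf_{\ell\in C_b}\Psi(b_0+b_1)=0.\tag{21}$$

This functional of $\ell$ is continuous in $L^1(\Psi K_0+\Psi K_1)$. Hence $\ell$ may be restricted to a fixed countable set that is uniformly dense among the continuous functions vanishing at infinity.

Enumerate all pairs $(\ell_k,g_k)$, where $\ell_k$ belongs to this set and $g_k$ is the indicator of a set in a fixed countable algebra generating the Borel sets. Put $f_k=g_k-2Qg_k+2b_0$, where $Q$ and the defects are constructed from $\ell_k$. The function $f_k$ is bounded. By (1) and (18),

$$L(g_k)\le p+\Psi(f_k)\le L(g_k)+2\Psi(b_0+b_1).$$

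The $g_k$ approximate $g^B$ in $L^1(\Psi)$. Together with (21), this gives $p+\inf_k\Psi(f_k)=L(g^B)$.

Put $t_n=\sqrt{6\ln n/n}$. Let $\hat k$ be the first minimizer of $n^{-1}\sum_if_k(\xi_i)+t_n\sup|f_k|$ over $k\le n$. By Hoeffding's inequality, the $k$th sample mean differs from $\Psi(f_k)$ by more than $t_n\sup|f_k|$ with probability at most $2n^{-3}$. By the Borel–Cantelli lemma, almost surely, for all large $n$ and all $k\le n$,

$$L(g_{\hat k})\le p+\Psi(f_{\hat k})\le p+\Psi(f_k)+2t_n\sup|f_k|.$$

Therefore $L(g_{\hat k})\to L(g^B)$ almost surely.

It remains to prove (c). The group $\Gamma$ is locally compact and acts properly on $X$. If it is compact, the image of its Haar measure on an orbit is a common invariant law. Conversely, a common invariant law $F$ is $\Gamma$-invariant. Take a compact set $Y$ with $F(Y)>1/2$. Then $\gamma Y$ meets $Y$ for all $\gamma\in\Gamma$, and properness shows that $\Gamma$ is compact.

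We use two equivalent forms of amenability [18, Appendix G]. The first is the existence of a left invariant mean on the bounded functions $f$ for which $\gamma\mapsto f(\gamma\,\cdot)$ is continuous in the uniform norm. The second is Reiter's condition: for every compact subset of $\Gamma$ and every $\varepsilon>0$, there is an absolutely continuous probability measure $\pi$ on $\Gamma$ with $\|\gamma\pi-\pi\|\le\varepsilon$ for all $\gamma$ in that subset.

If $\Gamma$ is amenable, take such a $\pi$ for $\Gamma_0\cup\Gamma_1$. Let $F$ be its image under $\gamma\mapsto\gamma o$, where $o\in X$ is fixed. Then $\|FK_j-F\|\le\varepsilon$, so $\delta\le\|FK_1-FK_0\|\le2\varepsilon$. Hence $\delta=0$.

Conversely, let $\delta=0$, and take invariant laws with $\|F_1-F_0\|\le\varepsilon$. Then $\|\gamma F_0-F_0\|\le2\varepsilon$ for $\gamma\in\Gamma_0\cup\Gamma_1$. Let $\pi_x$ be the normalized restriction of the left Haar measure to the nonempty, open, relatively compact set

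$$\{\gamma\in\Gamma\colon\ \operatorname{dist}(x,\gamma o)<\operatorname{dist}(x,\Gamma o)+1\}.$$

Since $\pi_{\gamma x}=\gamma\pi_x$, the measure $\pi=\int\pi_x\,F_0(dx)$ satisfies $\|\gamma\pi-\pi\|\le2\varepsilon$ on $\Gamma_0\cup\Gamma_1$. As $\varepsilon\to0$, these measures have a weak-$*$ cluster point among the means on the function space above. It is invariant under the group generated by $\Gamma_0$ and $\Gamma_1$, and by continuity under $\Gamma$. Thus $\Gamma$ is amenable. $\square$

*Proof of Theorem 3.4.* Condition (ii) holds with $F_j^*$ the unit mass at $a_j$. Put $t=\min(1,\sigma\varepsilon)$. By (19) and (20), all assertions except the last follow from

$$c_*t^{2r}\le\omega(\varepsilon)\le7t^{2r},\qquad 0<\varepsilon\le1,\tag{22}$$

where $c_*>0$ depends only on $d$ and $s$.

For the upper bound we may assume that $t=\sigma\varepsilon$, because $\omega\le1$. We may also assume that $s\le2$, because for $s>2$ the moment condition implies $\Psi(|x|^2)\le\sigma^2$. Put

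$$R=4\sigma t^{-2/(s+2)}\ge4,\qquad \vartheta(z)=\min(1,R/z),\qquad \ell(x)=\vartheta(|x|)\,\ell_*(x).$$

Since $|x|$ is $K_0$-invariant, $b_0=0$. If $|x|\le R-2$, the $\Gamma_1$-orbit of $x$ lies in the ball $\{|y|\le R\}$, and so $b_1(x)=0$.

For an arbitrary $x$, put $z=|x-a_1|$. Every point $y$ of the $\Gamma_1$-orbit of $x$ satisfies $\big||y|-z\big|\le1$. Therefore

$$|\ell(y)-\vartheta(z)\ell_*(y)|\le|y|\,\big|\vartheta(|y|)-\vartheta(z)\big|\le\big|\min(|y|,R)-\min(z,R)\big|+\vartheta(z)\big||y|-z\big|\le2.$$

By (11), $K_1\ell\ge-2$. Hence $b_1\le3I\{|x|>R/2\}$. Also $\ell^2\le R^{2-s}|x|^s$. For all $\mu\in\overline{\mathcal M}_W$ we conclude that

$$J_\varepsilon(\ell,\mu)\le\varepsilon R^{1-s/2}\sigma^{s/2}+3(2\sigma/R)^s\le7t^{2s/(s+2)}.$$

For the lower bound, put $u=t^{2/(s+2)}$ if $s\le2$ and $u=1$ otherwise, and now let $R=\sigma/u\ge1$. The Gaussian law $N_j=N(a_j,R^2I)$ is $\Gamma_j$-invariant. Choose $c_*\le1/3$, depending only on $d$ and $s$, so that

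$$2c_*\int(1+|x|)^s\,d(N_0+N_1)\le R^s\qquad\text{for all }R\ge1.$$

Put $\alpha=c_*u^s$ and $w=c_*t^{2r}\le\alpha$. Then $\mu=(\alpha N_0,\alpha N_1)$ belongs to $\overline{\mathcal M}_W$. Since $H^2(N_0,N_1)=2(1-e^{-1/(8R^2)})\le1/(4R^2)$, inequality (3) gives

$$\frac{w^2}\alpha\int\frac{(dN_1-dN_0)^2}{dN_0+dN_1}\le\frac{w^2}{2\alpha R^2}=\frac{c_*t^2}{2\sigma^2}\le\varepsilon^2.\tag{23}$$

Thus $(wN_0,wN_1)$ is $\varepsilon$-admissible for $\mu$, and (22) follows.

Finally, let $d=1$ and $\varepsilon=\sqrt{V/n}$. Choose distinct points $x_1,\dots,x_V\in(0,1)$. The sets $O_v=\{x_v,-x_v\}+2\mathbf Z$ are disjoint, and each has exactly one point in every interval $(k,k+1)$, $k\in\mathbf Z$. The map that sends each such interval to its point of $O_v$ commutes with both reflections and moves points by at most $1$. Let $N_{j,v}$ be the image of $N_j$ under this map.

For $\tau\in\{0,1\}^V$, give class $j$ the measure

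$$\frac1V\sum_{v=1}^V\big(\alpha+wI\{\tau_v=j\}\big)N_{j,v},$$

and give the remaining mass $1-2\alpha-w$ to class $0$ at the origin. By the choice of $c_*$, this distribution belongs to $\mathcal M_W$.

The Hellinger distance does not increase under maps. So (3) and (23) show that neighboring hypotheses have $H^2\le\varepsilon^2/(2V)=1/(2n)$. Let $G$ consist of the indicators of unions of the sets $O_v$. It has dimension $V$, and a wrong decision on one $O_v$ costs $w/V$. Lemma 1.3 gives $\mathcal R_n(G)\ge w/7$. $\square$

*Proof of Theorem 3.5.* We may assume that $\eta<\infty$. In this proof the constants depend on the quantities listed in the theorem. Put $r_n=h^\beta=(nh^d)^{-1/2}$.

The defects of $\ell_*$ vanish, and $\theta_j$ has density $u_j-K_ju_j$. Apply (18), extended by linearity, to $\Phi_t$. The integrals involved converge absolutely by (vi) and Lemma 4.5. The Cauchy–Schwarz inequality and the same lemma give

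$$|\Psi(Q\Phi_t)-\mu_1(\Phi_t)|\le4\eta\|\Phi_t\|_2\le C\sqrt n\,\eta\,r_n.$$

Condition (iv) gives $|\int\Phi_t\Delta\,dx-\Delta(t)|\le Cr_n$. Hence the bias of $\hat\Delta(t)$ is at most $Cz_n$, where $z_n=(1+\sqrt n\,\eta)r_n$.

For $m=2$ and $m=q$, condition (vi) and Lemma 4.5 imply

$$\Psi(|2Q\Phi_t-\Phi_t|^m)\le C\|\Phi_t\|_m^m\le Ch^{-d(m-1)}.$$

Since $nh^d\ge1$, Rosenthal's inequality yields

$$\mathbf E|\hat\Delta(t)-\mathbf E\hat\Delta(t)|^q\le C\big((nh^d)^{-q/2}+(nh^d)^{1-q}\big)\le Cr_n^q.$$

We may take $g^B=I\{\Delta>0\}$. Then $\tilde g(t)\ne g^B(t)$ implies $|\hat\Delta(t)-\Delta(t)|\ge|\Delta(t)|$. By Markov's inequality,

$$\mathbf P\{\tilde g(t)\ne g^B(t)\}\le C\big(z_n/|\Delta(t)|\big)^q\qquad\text{if }\Delta(t)\ne0.\tag{24}$$

Split $D$ into the set where $|\Delta|\le z_n$ and the sets where $2^kz_n<|\Delta|\le2^{k+1}z_n$, $k\ge0$. By (v) and (24), the expected excess error on $D$ is at most

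$$c_2z_n^\kappa+C\sum_{k\ge0}2^{-kq}(2^{k+1}z_n)^\kappa\le C'z_n^\kappa,$$

because $q>\kappa$. $\square$
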